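# Minimax Cumulative Error of Pose Observers for a Free-Floating Target in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a causal observer can track a free-floating rigid body (Target) from pose measurements alone. The inertia is known, the initial state is bounded, and the pose matrix is measured in additive white Gaussian noise, possibly with outages of bounded length. The cost is the mean-square pose error in units of the noise, accumulated over the measurement periods in $[0,T]$. Estimates may be arbitrary matrices. Firstly, we prove that the least worst-case cost is $20\log T+O(1)$ for a spherical inertia, $22\log T+O(1)$ for any other axisymmetric inertia, and $22\log T+2\log\log T+O(1)$ for a triaxial one. The extra term comes from flips of the intermediate axis. Secondly, we show that no single observer attains the triaxial value for all $T$, and we characterize the attainable bounds by an integral test. Finally, we construct an internal-model observer on $\mathrm{SE}(3)$ whose cumulative error in pose and velocity has the optimal order $\log T$.

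## I. Introduction

A robot that captures a tumbling satellite must reconstruct its motion from noisy camera poses. In [1], Mishra, De Stefano, Giordano and Ott proposed an observer for this task which contains a rigid-body model and serves as a predictor between measurements. Their stability analysis assumes exact measurements. Noise is examined by simulation, where the error settles at a level below that of the raw poses. Since the Target is unforced, all old measurements remain informative, and one may ask how much further the error can be reduced.

Earlier observer theory does not answer this question. In [2], an angular velocity observer was built from the momentum dynamics, and in [3], [4], global exponential convergence was obtained for exact measurements. In [5], a Kalman filter was designed for noisy poses of space objects. Recently, [6] estimated the inertia from noisy attitudes and related the accuracy near the intermediate axis to the number of observed flips. These works analyze particular estimators, whereas we seek a bound on all of them.

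Such bounds come from information theory. Building on [7], it was shown in [8] that the minimax cumulative error for a class of deterministic signals in white noise is twice the capacity of that class. For regular compact families of i.i.d. laws, each parameter contributes $\frac12\log T$ to the capacity [9]. A frequency is resolved more finely, at the rate $T^{-3/2}$ [10]. These rules suggest the leading term for a rigid body, but they do not apply uniformly near the separatrices. In [13], hyperbolic orbits were shown to raise the polynomial entropy of integrable systems, which counts trajectories in the uniform metric. We find that, in the metric set by the noise, the unstable spin of a rigid body costs only a logarithmic factor in that count.

We make three contributions, all for known inertia, bounded initial states and additive white noise. Firstly, we find the minimax cumulative error of matrix-valued observers up to a bounded term, for every inertia. For a triaxial Target it is
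$$22\log T+2\log\log T+O(1).$$
Secondly, for nondecreasing $h$, one observer for a triaxial Target achieves $22\log T+2h(T)+O(1)$ at all horizons if and only if $\int^\infty e^{-h(T)}\,dT/T<\infty$. Thirdly, an observer that moves as a free rigid body between periodic resets achieves the order $\log T$ for both pose and velocity. The lower bounds cover all observers, including those on $\mathrm{SE}(3)$. The information inequalities that we use are standard [7], [11], [12], and the integral test adapts an idea from codes for the integers [14]. The new part is the uniform analysis of motions near the separatrices.

Sec. II describes the free motion and Sec. III formulates the problem. The observer is designed in Sec. IV. Sec. V proves the lower bounds and the main result, and Sec. VI concludes. The lemmas are collected in the Appendix.

## II. Free Motion on the $\mathrm{SE}(3)$ Group

### A. Notations and definitions

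A pose $g=(R,p)$ is identified with the matrix $[R\ \ p]\in\mathbb R^{3\times4}$. The norm $|\cdot|$ is the Euclidean or Frobenius norm, and $\|f\|_T^2=\int_0^T|f|^2dt$. The cross-product matrix of $\omega$ is $\omega_\times$. The rotations by $\theta$ about $e_3$ and $e_2$ are $Z(\theta)$ and $G(\theta)$, and $D=\mathrm{diag}(-1,-1,1)$. A tilde marks a second motion.

Positive constants $c,C$ may change from line to line. They depend only on the inertia and on the constants in Assumptions 1 and 2. We write $a\asymp b$ for $cb\le a\le Cb$. The horizon $T$ always exceeds a large constant of this kind.

### B. Kinematics and dynamics

Let $A=\mathrm{diag}(a_1,a_2,a_3)$ be the inverse inertia tensor in principal axes, and let $\mu$ be the body angular momentum. The Target obeys
$$\dot R=R(A\mu)_\times,\qquad \dot\mu=\mu\times A\mu,\qquad p(t)=p_0+ut. \tag{1}$$
Its body velocity is $V=(A\mu,R^Tu)$, and $\ell=|\mu|$ is constant.

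**Assumption 1.** The matrix $A$ is known. The initial state $x=(R(0),\mu(0),p_0,u)$ ranges over the set $\mathcal X$ defined by $\ell\le\bar\ell$, $|p_0|\le\bar p$, $|u|\le\bar u$, where the three bounds are known and positive.

*Symmetric Target.* If $a_1=a_2=a$, substitution shows that the solutions of (1) are
$$R(t)=QZ(a\ell t)\,G(\vartheta)\,Z(\varphi+\varsigma t),\qquad \varsigma=(a_3-a)\ell\cos\vartheta, \tag{2}$$
with $Q\in\mathrm{SO}(3)$ and $\mu=\ell Z(-\varphi-\varsigma t)G(\vartheta)^Te_3$.

*Triaxial Target.* Label the axes so that $a_2$ lies strictly between $a_1$ and $a_3$. There are eight such right-handed principal frames. Changing the frame multiplies $R$ on the right by a constant rotation. The numbers $b_1=a_2-a_3$, $b_3=a_1-a_2$ and $b=b_1+b_3$ have the same sign. For $z\ge0$, put $k=1-e^{-z}$ and
$$\alpha=k\sqrt{\frac{b_1}{b_3+b_1k^2}},\quad \gamma=\sqrt{\frac{b_3}{b_3+b_1k^2}},\quad \nu=\gamma\sqrt{b_1b},\quad \beta=\frac{b\alpha\gamma}{\nu}.$$
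Jacobi's unit-length solution of $\partial_sm=m\times Am$, with modulus $k$, is [15]
$$m(s)=(\alpha\,\mathrm{cn}\,\nu s,\ \beta\,\mathrm{sn}\,\nu s,\ \gamma\,\mathrm{dn}\,\nu s). \tag{3}$$
It satisfies $m(s+P)=Dm(s)$, where $P(z)=2K(k)/\nu$ and $K$ is the complete elliptic integral of the first kind. For $z>0$, the component $m_2$ changes sign exactly on $P\mathbb Z$. We call these sign changes *flips* and write $\langle s\rangle=\mathrm{dist}(s,P\mathbb Z)$.

Let $\Psi_z(0)$ be the rotation about $e_2$ that takes $m(0)$ to $e_3$, and let
$$\partial_s\Psi_z=\Psi_z\big((A-a_2I)m\big)_\times. \tag{4}$$
Then $\Psi_zm\equiv e_3$. The curves $\Psi_z(s+P)$ and $\Psi_z(s)D$ solve the same linear equation, and both map $Dm(s)$ to $e_3$. Hence
$$\Psi_z(s+P)=Z(\Delta)\Psi_z(s)D \tag{5}$$
for a smooth function $\Delta(z)$. Differentiation shows that
$$R(t)=QZ(a_2\ell t)\Psi_z(\ell t+\tau),\qquad \mu(t)=\ell\,m(\ell t+\tau) \tag{6}$$
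solves (1).

The curves (3) fill the region $\{m_3>0,\ |b_1|m_3^2>|b_3|m_1^2\}$ of the unit sphere. This is one of the four regions bounded by the separatrices, and the others are reached by changing the frame. By (5), a shift of $\tau$ by a multiple of $P$ can be absorbed into $Q$ and the frame. Thus the motions (6) with $|\tau|\le P/2$, taken in the eight frames, are dense among all motions with $\ell\le\bar\ell$.

## III. Problem Formulation

### A. Measurement model

The sensor output is
$$dY=H(t)g(t)\,dt+dB, \tag{7}$$
where $B$ is a standard vector Brownian motion and $H(t)$ is a known linear map on $\mathbb R^{3\times4}$, measurable in $t$.

**Assumption 2.** The maps $H(t)$ are uniformly bounded. There are $L,\delta,c_0>0$ such that every interval of length $L$ contains an interval of length $\delta$ on which $|H(t)X|\ge c_0|X|$ for all $X$.

This includes the measurement geometry $g_lgg_r$ of [1], with a known camera motion and a known grasping frame. After the known translation of $g_l$ is subtracted, white noise of intensity $\sigma^2$ gives $H(t)X=\sigma^{-1}R_l(t)Xg_r$ while the camera is on. During outages, $H(t)=0$. The noise in (7) is a continuous-time substitute for the sampled tangent-space noise simulated in [1].

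### B. Estimation error

An *observer* is any process $\hat g(t)\in\mathbb R^{3\times4}$ that is progressively measurable with respect to $Y$. Its cumulative error, its worst-case error and the minimax error are
$$\mathcal E_T(\hat g,x)=\mathbb E_x\|H(\hat g-g_x)\|_T^2,\qquad \mathcal E_T(\hat g)=\sup_{x\in\mathcal X}\mathcal E_T(\hat g,x),\qquad \mathcal E_T^*=\inf_{\hat g}\mathcal E_T(\hat g).$$

Put $d_T(x,\tilde x)=\|H(g-\tilde g)\|_T$. We apply Lemma 1 on consecutive intervals of length $L$. For any times $t_i\in[0,T]$ that are at least one unit apart, this gives
$$d_T\asymp\|g-\tilde g\|_T,\qquad \|\mu-\tilde\mu\|_T^2+\sum_i|\mu(t_i)-\tilde\mu(t_i)|^2\le C\|R-\tilde R\|_T^2. \tag{8}$$

In every prior distribution below, $(p_0,u)$ is uniform on its range and independent of the rotation. We have
$$\|p-\tilde p\|_T^2\asymp T|p_0-\tilde p_0|^2+T^3|u-\tilde u|^2.$$
A ball of radius $r\ge1$ about an admissible translation therefore has probability between $cT^{-6}$ and $Cr^6T^{-6}$. It remains to study the rotational balls
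$$\mathcal B_T(R,r)=\{\tilde R:\|R-\tilde R\|_T\le r\}.$$

## IV. Observer Design

### A. Observer equation

For a prior $\rho$ on a bounded set of initial states, we use the posterior mean
$$\hat g^\rho(t)=\mathbb E_\rho[\,g(t)\mid Y(s),\ s\le t\,].$$
Lemma 2 and the estimate for translations give, for every $x\in\mathcal X$ and $r\ge1$,
$$\mathcal E_T(\hat g^\rho,x)\le 12\log T-2\log\rho(\mathcal B_T(R,r))+Cr^2. \tag{9}$$
The design task is to place enough prior mass near every motion.

### B. Symmetric Target

In (2), take $Q$ Haar distributed and $(\ell,\vartheta,\varphi)$ uniform on $[0,\bar\ell]\times[0,\pi]\times[0,2\pi]$. Change $Q,\varphi$ by at most $T^{-1/2}$ and $\ell,\vartheta$ by at most $T^{-3/2}$. Then $R(t)$ changes by $O(T^{-1/2})$ on $[0,T]$. If $a_3=a$, then $\varsigma=0$, and $\vartheta$ may change by $T^{-1/2}$. Therefore
$$\rho(\mathcal B_T(R,C))\ge cT^{-N},\qquad N=\begin{cases}4,&a_3=a,\\5,&a_3\ne a.\end{cases} \tag{10}$$

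### C. Triaxial Target

**Proposition 1.** Let $w\ge0$ be nonincreasing, with $\int_0^\infty w(z)\,dz/(1+z)=1$. There is a prior $\rho_w$ on a bounded set such that, for all motions in $\mathcal X$ and all large $T$,
$$\rho_w(\mathcal B_T(R,C))\ge cT^{-5}w(C_1T).$$
The constants $c,C,C_1$ and the threshold for $T$ do not depend on $w$.

*Proof.* We first replace $\ell$ by a coordinate that compensates for the precession accumulated at the flips. Put
$$\chi(z)=\exp\int_0^z\frac{\Delta'}{a_2P},\qquad \varpi=\ell\chi(z).$$
By Lemma 5, $\chi\asymp1$ and $|\chi'|\le C/P$. Choose $C_2$ with $C_2(1+z)\ge P(z)/2+1$.

With probability $1/2$, the prior draws a motion (6). The frame and $Q$ are uniform, and $\varpi$ is uniform on $[0,\bar\ell\sup\chi+1]$. The parameter $z$ has density $w(z)/(1+z)$, and $\tau$ is then uniform on $|\tau|\le C_2(1+z)$. With probability $1/2$, the prior draws a steady spin about the intermediate axis, with uniform initial attitude and a rate uniform on $[-a_2\bar\ell,a_2\bar\ell]$.

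For fixed $T$, every motion is within distance one of a motion (6) with $|\tau|\le P/2$. It suffices to treat these. Put $z_*=C_3(\ell T+\log T)$, with $C_3$ chosen below.

*Case $z\le z_*$.* Let $s=\ell t+\tau$, and let $i$ be an integer nearest to $s/P$. Then $i=\ell t/P+O(1)$, and (5) gives
$$R(t)=QZ(a_2\ell t+i\Delta)\,\Psi_z(s-iP)\,D^i.$$
This identity holds for every integer $i$, so we may differentiate it in $(Q,\varpi,z,\tau)$ with $i$ fixed. Put $n=1+\ell T/P$. The choice of $\chi$ and Lemma 5 give
$$d(a_2\ell t+i\Delta)=\frac{a_2t}{\chi}\,d\varpi+O(e^{-cz})\,dz,$$
$$|d(s-iP)|\le C\big(T|d\varpi|+|d\tau|+n|dz|\big).$$
Using Lemma 5 again, together with $\langle s\rangle\le C(1+z)$, we obtain
$$|dR(t)|\le C\Big(|dQ|+T|d\varpi|+e^{-c\langle s\rangle}\big(|d\tau|+n|dz|\big)\Big).$$
As $t$ runs through $[0,T]$, the variable $s$ meets at most $2n$ periods. Hence $\int_0^Te^{-2c\langle s\rangle}dt\le CM$, where $M=\min(T,n/\ell)\ge c$. Thus
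$$\|dR\|_T\le C\Big(T^{1/2}|dQ|+T^{3/2}|d\varpi|+M^{1/2}\big(|d\tau|+n|dz|\big)\Big). \tag{11}$$

Consider the box
$$|\tilde Q-Q|\le T^{-1/2},\qquad 0\le\tilde\varpi-\varpi\le T^{-3/2},$$
$$0\le\tilde\tau-\tau\le cM^{-1/2},\qquad 0\le\tilde z-z\le cM^{-1/2}/n,$$
where $c$ is so small that $cM^{-1/2}\le1$. On this box, $\tilde P\asymp P$ and $c\ell\le\tilde\ell\le C(\ell+1/T)$. It follows that $\tilde n\le Cn$ and $\tilde M\le CM$. Integrating (11) places the box in $\mathcal B_T(R,C)$. Its prior mass is at least
$$\frac{c\,w(z+1)}{T^3P^2Mn}.$$
Since $z\le z_*$, we have $z+1\le C_1T$ for some $C_1\ge1$, and
$$P^2Mn\le(P+\ell T)^2\min(T,1/\ell)\le C(\ell T^2+T\log^2T)\le CT^2.$$
This proves the claim in the first case.

*Case $z>z_*$.* Choose $C_4$ so that the bound in Lemma 5(b) is $O(T^{-2})$ when $\langle s\rangle\ge C_4\log T$.

Suppose that $\langle\ell t+\tau\rangle\ge C_4\log T$ throughout $[0,T]$. Then the angular velocity stays within $CT^{-2}$ of one of the constants $\pm a_2\ell e_2$. So $R$ stays within $C/T$ of a steady spin. The second component of the prior gives $\mathcal B_T(R,C)$ mass at least $cT^{-3}$. This suffices, because $w(C_1T)\le w(1)\le1/\log2$.

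Otherwise, shift $\tau$ by a multiple of $P$ so that $|\ell t+\tau|\le\ell T+C_4\log T$ on $[0,T]$. For large $C_3$, this bound is at most $P(\zeta)/2$ for every $\zeta\ge z_*$. Integrating Lemma 5(c) from $z_*$ to $z$, and enlarging $C_3$ if needed, gives
$$|\Psi_z(\ell t+\tau)-\Psi_{z_*}(\ell t+\tau)|\le Ce^{-cz_*}\le C/T.$$
The first case, applied to the motion $(Q,\ell,z_*,\tau)$, completes the proof. ∎

## V. Lower Bounds and Main Result

Lemma 3 associates a law $\hat{\mathbb P}$ of $Y$ with each observer. Let $\mathbb P_\rho$ be the law of $Y$ under a prior $\rho$ on $\mathcal X$, and let $\mathcal D_T$ denote relative entropy on $[0,T]$. Suppose that, for some $N\le5$,
$$\rho(\mathcal B_T(R,r))\le Cr^{12}T^{-N}\quad\text{for all }r\ge1\text{ and all }R\text{ in the support of }\rho. \tag{12}$$
By (8), a $d_T$-ball of radius $r$ then has mass at most $Cr^{18}T^{-N-6}$. Summing over integer radii gives $\iint e^{-d_T^2/8}d\rho\,d\rho\le CT^{-N-6}$. Lemma 3 yields, for every observer,
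$$\mathcal E_T(\hat g)\ge(12+2N)\log T+2\mathcal D_T(\mathbb P_\rho\|\hat{\mathbb P})-C. \tag{13}$$
Inequality (12) is trivial for $r>c\sqrt T$. When verifying it, we assume $r\le c\sqrt T$ with $c$ small.

### A. Symmetric Target

Restrict the prior of Sec. IV-B to $\ell\in[\bar\ell/2,\bar\ell]$ and $\vartheta\in[\pi/4,\pi/3]$. On this set, $\ell$, $\vartheta$ and $Z(\varphi+\varsigma t)$ are Lipschitz functions of $\mu(t)$.

Let $\|R-\tilde R\|_T\le r$. By (8), $|\vartheta-\tilde\vartheta|\le CrT^{-1/2}$, and the last factors in (2) differ by at most $Cr$ in $\|\cdot\|_T$. The same then holds for the factors $QZ(a\ell t)$. Applying Lemma 4 to both pairs gives
$$|Q-\tilde Q|+|Z(\varphi)-Z(\tilde\varphi)|\le CrT^{-1/2},\qquad |\ell-\tilde\ell|+|\varsigma-\tilde\varsigma|\le CrT^{-3/2}.$$
If $a_3\neq a$, the second inequality also gives $|\vartheta-\tilde\vartheta|\le CrT^{-3/2}$. Hence (12) holds with the $N$ of (10).

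### B. Triaxial Target: one time scale of flips

Fix a frame with $a_1>a_2>a_3$, so that $\beta>0$ for $z>0$. Let $j_0$ be a large constant, $j\ge j_0$, and $S=4^j$. The prior $\rho_j$ draws independently and uniformly
$$Q\in\{|Q-I|\le\tfrac14\},\quad \ell\in[\bar\ell/2,\bar\ell],\quad t_0\in[S,\tfrac32S],\quad \Pi\in[2S,3S].$$
It uses the motion (6) with $\tau=-\ell t_0$ and $P(z)=\ell\Pi$. By Lemma 5(a), this determines $z\asymp S$.

The flips occur at $t_i=t_0+i\Pi$. In particular, $t_{-1}\le-S/2$, $t_1\in[3S,\frac92S]$ and $t_2\ge5S$. Lemma 5(b) gives
$$|\mu_2(t)|\ge c\min\big(1,\mathrm{dist}(t,t_0+\Pi\mathbb Z)\big). \tag{14}$$

**Proposition 2.** For $T\ge T_j:=5\cdot4^j$, the prior $\rho_j$ satisfies (12) with $N=5$ and a constant independent of $j$.

*Proof.* We first locate the flips and then the remaining parameters.

*Flip times.* Let $\|R-\tilde R\|_T\le r$, and put $y_0=t_0-\tilde t_0$ and $y_1=\Pi-\tilde\Pi$. Between $t_0$ and $\tilde t_0$, the functions $\mu_2$ and $\tilde\mu_2$ have opposite signs. The same holds between $t_1$ and $\tilde t_1$. Hence (8) and (14) give
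$$|y_0|+|y_1|\le Cr^2. \tag{15}$$

Let $n$ be the number of flips of $R$ in $[0,T]$. Then $n\ge2$ and $n\asymp T/S$. Since $\mu_2(t_i)=0$, (8) and (14) also give
$$\sum_{i=0}^{n-1}\min\big(1,\mathrm{dist}(y_0+iy_1,\tilde\Pi\mathbb Z)\big)^2\le Cr^2.$$
So at least $0.9n$ of these minima are at most $\varepsilon=Cr/\sqrt n$. Call the corresponding indices good.

Suppose that $\varepsilon<1$. For each integer $1\le q\le n/2$, there are at least $n/2$ pairs $(i,i+q)$, and at most $0.2n$ of them contain an index that is not good. A good pair gives
$$\mathrm{dist}(qy_1,\tilde\Pi\mathbb Z)\le2\varepsilon.$$
Since $|y_1|\le\tilde\Pi/2$, the case $q=1$ gives $|y_1|\le2\varepsilon$. Since $4\varepsilon<\tilde\Pi/2$, induction gives $|qy_1|\le2\varepsilon$ for all these $q$. Thus $n|y_1|\le6\varepsilon$. Any good index, together with $|y_0|\le\tilde\Pi/2$, now gives $|y_0|\le7\varepsilon$. Therefore $(\tilde t_0,\tilde\Pi)$ lies in a fixed rectangle of area $Cr^2/n^2$.

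If $\varepsilon\ge1$, then $n\le Cr^2$, and (15) gives a rectangle of area at most $Cr^8/n^2$. In both cases, the rectangle has probability at most
$$\frac{Cr^8}{n^2S^2}\le\frac{Cr^8}{T^2}. \tag{16}$$

*Remaining parameters.* Now hold the flip times fixed, and denote their parameters again by $(t_0,\Pi)$. Let $t_i$ be a flip nearest to $t$. By (5),
$$R(t)=QZ(\Omega t)F(t,\ell),\qquad \Omega=a_2\ell+\Delta/\Pi,$$
$$F(t,\ell)=Z\big((i-t/\Pi)\Delta\big)\,\Psi_z\big(\ell(t-t_i)\big)\,D^i.$$
Here $|i-t/\Pi|\le2$ and $dz/d\ell=\Pi/P'\le CS$. Lemma 5 gives
$$|\partial_\ell F|\le C\big(Se^{-cS}+|t-t_i|e^{-c|t-t_i|}\big)\le C,\qquad \frac{d\Omega}{d\ell}=a_2+\frac{\Delta'}{P'}\ge\frac{a_2}2.$$

Two motions in the ball with these flip times are at distance at most $2r$. By (8), they satisfy $|\ell-\tilde\ell|\le CrT^{-1/2}$. Their factors $F$, and hence their factors $QZ(\Omega t)$, differ by at most $Cr$ in $\|\cdot\|_T$. Lemma 4 gives
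$$|Q-\tilde Q|\le CrT^{-1/2},\qquad |\ell-\tilde\ell|\le CrT^{-3/2}.$$
The conditional probability of the ball is therefore at most $Cr^4T^{-3}$. Multiplying by (16) proves the claim. ∎

The scale $S$ cancels in (16). Slow flips are measured less precisely, but their timing has a larger range. Thus each of about $\log T$ time scales is as hard as ordinary tumbling. We next show that an observer also pays for not knowing the scale.

### C. Triaxial Target: all time scales

**Proposition 3.** Write $\mathbb P_j=\mathbb P_{\rho_j}$ and $\kappa_j=\mathcal D_{T_j}(\mathbb P_j\|\hat{\mathbb P})$. For every observer,
$$\sum_{j\ge j_0}e^{-\kappa_j}\le C.$$

*Proof.* Since $\Psi_z^Te_3=m$ and $|Q-I|\le1/4$, the entry $R_{32}$ is within $1/4$ of $m_2$. Consider the interval $[2\cdot4^i,\frac52\cdot4^i]$. Under $\rho_i$, it lies between the first two flips. Under $\rho_j$ with $j>i$, it precedes the first flip. In both cases, its distance from all flips is at least $4^i/2$. By Lemma 5(b), on this interval $R_{32}\ge1/2$ in the first case and $R_{32}\le-1/2$ in the second.

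Let $W_i$ be the part of the interval on which $|H(t)X|\ge c_0|X|$ for all $X$. Its measure is at least $c4^i$. On $W_i$, we can write $R_{32}=\eta(t)^TH(t)g(t)$ with a known bounded vector $\eta$. Put
$$\mathcal A_i=\Big\{\int_{W_i}\eta^TdY>0\Big\}.$$
Given the motion, the integral is Gaussian. Its mean has the sign of $R_{32}$ and modulus at least $|W_i|/2$, and its variance is at most $C|W_i|$. Hence
$$\mathbb P_i(\mathcal A_i^c)\le e^{-c4^i},\qquad \mathbb P_j(\mathcal A_i)\le e^{-c4^i}\quad(j>i).$$

Let $\theta_i=1/2$ on $\mathcal A_i$ and $\theta_i=2^{-i}$ elsewhere. Define
$$\phi_j=\theta_j\prod_{j_0\le i<j}(1-\theta_i).$$
Then $\phi_j$ is determined by time $T_j$, and $\sum_j\phi_j\le1$ by telescoping. Moreover,
$$-\mathbb E_j\log\phi_j\le\log2+je^{-c4^j}+\sum_{j_0\le i<j}\big(e^{-c4^i}+2^{1-i}\big)\le C.$$
Jensen's inequality, with densities taken on $[0,T_j]$, gives
$$\mathbb E_j\log\phi_j-\kappa_j=\mathbb E_j\log\Big(\phi_j\frac{d\hat{\mathbb P}}{d\mathbb P_j}\Big)\le\log\hat{\mathbb E}\phi_j.$$
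Thus $e^{-\kappa_j}\le C\,\hat{\mathbb E}\phi_j$. Summing over $j$ proves the claim. ∎

### D. Minimax error

**Theorem 1** (*Main result*). Consider the Target (1) and the sensor (7) under Assumptions 1 and 2, with matrix-valued observers as in Sec. III-B. As $T\to\infty$, the following hold.

1. If all principal moments are equal, then $\mathcal E_T^*=20\log T+O(1)$. If exactly two are equal, then $\mathcal E_T^*=22\log T+O(1)$. In each case, one observer attains the bound at all horizons.
2. If the principal moments are distinct, then
$$\mathcal E_T^*=22\log T+2\log\log T+O(1).$$
3. Let the principal moments be distinct, and let $h:[1,\infty)\to\mathbb R$ be nondecreasing. There is a single observer with
$$\mathcal E_T(\hat g)\le22\log T+2h(T)+O(1)$$
if and only if $\int_1^\infty e^{-h(T)}\,dT/T<\infty$. Here the bounded term may depend on $h$ and on the observer.

*Proof.* We treat the upper bounds first and the lower bounds second.

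The upper bounds in item 1 follow from (9) and (10), and the prior used there does not depend on $T$. For a triaxial Target, (9) and Proposition 1 give
$$\mathcal E_T(\hat g^{\rho_w})\le22\log T-2\log w(C_1T)+C.$$
For item 2, take $w=1/\log(1+C_1T)$ on $[0,C_1T]$ and $w=0$ beyond. For item 3, take $w(z)$ proportional to $e^{-h(\max(1,z/C_1))}$. This can be normalized when the integral converges, and it does not depend on $T$.

The lower bounds in item 1 follow from (13) and Sec. V-A, because relative entropy is nonnegative. Relative entropy is also nondecreasing in $T$. For a triaxial Target, (13) and Proposition 2 therefore give
$$\mathcal E_T(\hat g)\ge22\log T+2\kappa_j-C\qquad(T\ge T_j). \tag{17}$$
At least $c\log T$ indices $j\ge j_0$ satisfy $T_j\le T$. By Proposition 3, one of them has $\kappa_j\ge\log\log T-C$. This proves item 2.

If an observer satisfies the bound in item 3, then (17) at $T=T_j$ gives $\kappa_j\le h(T_j)+O(1)$. Proposition 3 implies $\sum_je^{-h(5\cdot4^j)}<\infty$. Since $h$ is nondecreasing, the integral converges. ∎

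For example, for every $\epsilon>0$, one observer for a triaxial Target achieves
$$22\log T+2\log\log T+(2+\epsilon)\log\log\log T+O(1),$$
and no observer achieves this with $\epsilon=0$.

**Remark 1.** The lower bounds apply to the observer of [1] when it is fed with poses computed causally from $Y$. They remain valid if the inertia is uncertain. The nominal ENVISAT inertia in [1, Table I] has three disjoint Gershgorin discs, so its principal moments are distinct and items 2 and 3 apply.

The posterior mean need not lie on $\mathrm{SE}(3)$. An internal model can be restored at the price of a constant factor.

**Corollary 1** (*Internal model*). Under Assumptions 1 and 2, there is a causal estimate $(\check g,\check V)\in\mathrm{SE}(3)\times\mathbb R^6$ that solves (1) between resets at the times $iL$ and satisfies
$$\sup_{x\in\mathcal X}\mathbb E_x\big(\|\check g-g\|_T^2+\|\check V-V\|_T^2\big)\le C\log T$$
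for all large $T$. This error includes the outages, and its order is optimal.

*Proof.* Theorem 1 provides a single observer $\hat g$ with $\mathcal E_T(\hat g)\le C\log T$. At time $iL$, choose measurably a minimizer $x_i\in\mathcal X$ of
$$\int_{(i-1)L}^{iL}|H(\hat g-g_{x_i})|^2dt,$$
and follow the motion $x_i$ until time $(i+1)L$. The true motion is a competitor, so the triangle inequality gives
$$\int_{(i-1)L}^{iL}|H(g_{x_i}-g)|^2dt\le4\int_{(i-1)L}^{iL}|H(\hat g-g)|^2dt.$$
By Assumption 2 and Lemma 1, a constant multiple of the left side bounds the squared pose and velocity errors on $[iL,(i+1)L]$. On $[0,L]$, any motion in $\mathcal X$ has bounded error. Summing over $i$ proves the bound. Optimality follows from Theorem 1, since $H$ is bounded. ∎

## VI. Conclusion

The least worst-case cumulative pose error for a free-floating Target of known inertia in white noise was determined up to a bounded term. Its growing part depends only on the symmetry of the inertia. For a triaxial Target, the unknown time scale of the flips adds $2\log\log T$, and an integral test describes what is possible without knowing the horizon. The observers constructed here are benchmarks, and no finite-dimensional realization is claimed. For estimates on $\mathrm{SE}(3)$, the lower bounds hold in full, but our upper bound matches only their order. Exact constants for such estimates, and for point samples, remain open.

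## Appendix: Auxiliary Lemmas

**Lemma 1** (*Local observability*). Let $I\subset[0,\infty)$ be an interval of length $\delta$, and let $t\ge0$ be within $2L$ of $I$. Any two motions in $\mathcal X$ satisfy
$$|g(t)-\tilde g(t)|^2+|V(t)-\tilde V(t)|^2\le C\int_I|g-\tilde g|^2.$$
The same holds with $(R,\mu)$ in place of $(g,V)$.

*Proof.* Put $e=g-\tilde g$ and $U=|e|+|\dot e|$. By (1), $\ddot R$ is a polynomial in the bounded variables $(R,\dot R)$, and $\ddot p=0$. Hence $|\ddot e|\le CU$. By Gronwall's inequality, $U$ varies by at most a constant factor on intervals of length $2L+\delta$.

Let $t_*$ be the left end of $I$, and let $\epsilon\le\min(1,\delta)$. In $L^2[t_*,t_*+\epsilon]$, the first-order Taylor polynomial of $e$ has norm at least $c\epsilon^{3/2}U(t_*)$. The remainder has norm at most $C\epsilon^{5/2}U(t_*)$. A small fixed $\epsilon$ gives $U(t_*)^2\le C\int_I|e|^2$. Finally, $|V-\tilde V|\le CU$. Taking equal translations gives the second statement. ∎

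For an adapted process $f$ that is bounded on bounded time intervals, put
$$\mathcal L_T[f]=\exp\Big(\int_0^Tf^TdY-\tfrac12\|f\|_T^2\Big).$$
By Girsanov's theorem, these are consistent probability densities with respect to Wiener measure. With $f_x=Hg_x$, the law of $Y$ given $x$ has density $\mathcal L^x=\mathcal L_T[f_x]$. Write $\mathcal L^\rho=\int\mathcal L^x\rho(dx)$. Substituting (7) gives
$$\mathbb E_x\log\big(\mathcal L^x/\mathcal L_T[f]\big)=\tfrac12\mathbb E_x\|f-f_x\|_T^2. \tag{18}$$
The next two lemmas are standard [7], [8], [11], [12]. We include their proofs.

**Lemma 2** (*Upper information bound*). For a prior $\rho$ with bounded support, any $x$ and any $r>0$,
$$\mathcal E_T(\hat g^\rho,x)\le r^2-2\log\rho\{\tilde x:d_T(x,\tilde x)\le r\}.$$

*Proof.* Integrating $d\mathcal L^x=\mathcal L^xf_x^TdY$ against $\rho$ and using Bayes' formula shows that $\mathcal L^\rho=\mathcal L_T[H\hat g^\rho]$. Let $\mathcal U$ be the ball in the statement, assumed to have positive mass. Jensen's inequality gives
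$$\log\mathcal L^\rho\ge\log\rho(\mathcal U)+\frac1{\rho(\mathcal U)}\int_{\mathcal U}\log\mathcal L^{\tilde x}\rho(d\tilde x).$$
Subtract both sides from $\log\mathcal L^x$, take expectations and apply (18). ∎

**Lemma 3** (*Lower information bound*). Each observer determines a law $\hat{\mathbb P}$ of $Y$ such that, for all $T$ and all priors $\rho$ on $\mathcal X$,
$$\tfrac12\mathcal E_T(\hat g)\ge-\log\iint e^{-d_T^2/8}\,d\rho\,d\rho+\mathcal D_T(\mathbb P_\rho\|\hat{\mathbb P}).$$

*Proof.* Project $H\hat g(t)$ onto a ball of radius $C(1+t)$ containing all $f_x(t)$ with $x\in\mathcal X$. This does not increase the error. Call the result $f$, and let $\hat{\mathbb P}$ have densities $\mathcal L_T[f]$. Averaging (18) over $\rho$ gives
$$\tfrac12\mathcal E_T(\hat g)\ge\mathbb E\log(\mathcal L^x/\mathcal L^\rho)+\mathcal D_T(\mathbb P_\rho\|\hat{\mathbb P}),$$
where $\mathbb E$ refers to the joint law of $(x,Y)$. Put $\Gamma=\int\sqrt{\mathcal L^x}\,\rho(dx)$. Then
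$$\log\frac{\mathcal L^\rho}{\mathcal L^x}=2\log\frac{\mathcal L^\rho}{\Gamma\sqrt{\mathcal L^x}}+\log\frac{\Gamma^2}{\mathcal L^\rho}.$$
The first fraction on the right has expectation one. The expectation of the second is the Wiener expectation of $\Gamma^2$, which equals $\iint e^{-d_T^2/8}d\rho\,d\rho$. Apply Jensen's inequality to both terms. ∎

**Lemma 4** (*Uniform rotations*). For $Q,\tilde Q\in\mathrm{SO}(3)$ and real $\Omega,\tilde\Omega$,
$$|Q-\tilde Q|+\min\big(1,T|\Omega-\tilde\Omega|\big)\le CT^{-1/2}\|QZ(\Omega t)-\tilde QZ(\tilde\Omega t)\|_T.$$

*Proof.* Put $\epsilon=\tilde\Omega-\Omega$. The pointwise distance equals $|\tilde Q^TQ-Z(\epsilon t)|$. Its mean square on $[0,T]$ is at least the variance of $Z(\epsilon t)$, which is
$$2\Big(1-\frac{\sin^2(\epsilon T/2)}{(\epsilon T/2)^2}\Big)\ge c\min(1,\epsilon^2T^2).$$
This bounds the second term. The first follows from the triangle inequality and $|Z(\epsilon t)-I|\le C\min(1,|\epsilon|T)$. ∎

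**Lemma 5** (*Estimates up to the separatrix*). Let $\lambda=\sqrt{b_1b_3}$. The following hold uniformly for $z\ge0$.

(a) $P=z/\lambda+O(1)$, $P\asymp1+z$ and $|P'|\le C$. Moreover, $P'\to1/\lambda$ as $z\to\infty$.

(b) $|m_1(s)|+|m_3(s)|+|\partial_s\Psi_z(s)|\le Ce^{-c\langle s\rangle}$. If $z\ge1$, then also $|m_2(s)|\ge c\min(1,\langle s\rangle)$.

(c) $|\partial_z\Psi_z(s)|\le Ce^{-z/2}$ for $|s|\le P/2$, and $|\Delta'|\le Ce^{-cz}$.

*Proof.* (a) The coefficients in (3) are smooth in $k\in[0,1]$, with $\nu>0$ and $\nu|_{k=1}=\lambda$. Put $k_c^2=1-k^2=(1+k)e^{-z}$. The complete elliptic integrals satisfy [16, Ch. 19]
$$\frac{dK}{dk}=\frac{E-k_c^2K}{kk_c^2},$$
and $K=\log(4/k_c)+o(1)$ and $E\to1$ as $k\to1$. Hence $K=z/2+O(1)$ and $dK/dz\to1/2$. The claims follow from $P=2K/\nu$ and smoothness on bounded ranges of $z$.

(b) On $[0,K]$, we have $\mathrm{sn}'=\mathrm{cn}\,\mathrm{dn}\ge1-\mathrm{sn}^2$. Therefore $\mathrm{sn}\,y\ge\tanh y$, and
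$$0\le\mathrm{cn}\,y\le\mathrm{dn}\,y\le k_c+\mathrm{sech}\,y\le Ce^{-y},$$
where we used $k_c\le Ce^{-K}$. Parity, periodicity and (4) give the upper bounds. The lower bound follows because $|\beta|\ge c$ for $z\ge1$.

(c) Let $\mathcal J(m)$ be the Jacobian of $m\mapsto m\times Am$. The vector $\xi=\partial_zm$ satisfies $\partial_s\xi=\mathcal J(m)\xi$ and $|\xi(0)|\le Ce^{-z}$. The matrix $\mathcal J(m)$ is linear in $m$, and
$$\mathcal J(e_2)\xi=(-b_1\xi_3,\ 0,\ -b_3\xi_1).$$
In the norm $(|b_3|\xi_1^2+\xi_2^2+|b_1|\xi_3^2)^{1/2}$, the map $\mathcal J(e_2)$ has operator norm $\lambda$. By (b), $\mathcal J(m(s))$ has norm at most $\lambda+Ce^{-c|s|}$ for $|s|\le P/2$. Gronwall's inequality gives $|\xi(s)|\le Ce^{-z+\lambda|s|}$ there.

Next, (4) implies
$$\partial_s\big(\partial_z\Psi_z\,\Psi_z^T\big)=\Psi_z\big((A-a_2I)\xi\big)_\times\Psi_z^T.$$
We integrate, using $|\partial_z\Psi_z(0)|\le Ce^{-z}$ and $\lambda P/2=z/2+O(1)$. This gives the first bound. For the second, differentiate
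$$Z(\Delta)=\Psi_z(P/2)\,D\,\Psi_z(-P/2)^T$$
with respect to $z$. Parts (a), (b) and the first bound give $|\Delta'|\le C(e^{-z/2}+e^{-cP})\le Ce^{-cz}$. ∎
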